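# Explicit Wiretap Codes with the Secrecy Exponent of Universal Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random codes and seeded universal hash functions make the information leaked over a wiretap channel decay exponentially in the blocklength. We show that explicit codes with no seed reach the same exponent, up to an arbitrarily small loss. Fix a discrete memoryless main channel $V$, a rational input distribution $P$, a rate $0<R<I(P;V)$ and $\eta>0$. We construct codes of rate at least $R$ with polynomial-time encoding and decoding and exponentially small error probability. Against every discrete memoryless eavesdropper, and for every message distribution, their secrecy exponent is at least the larger of the i.i.d. and constant-composition random-coding exponents for $P$, minus $\eta$. The codes use an interleaver whose description is sent over the same noisy channel. For binary linear codes and symmetric eavesdroppers, we also give a single hash function that satisfies the universal hashing bound at every blocklength, up to an explicit factor.

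## I. Introduction

Wyner [1] and Csiszár and Körner [2] determined the largest rate at which a message can be sent reliably while being hidden from an eavesdropper. Below that rate, the leaked mutual information can be made exponentially small. Hayashi [3] obtained an achievable secrecy exponent from universal hashing. Bastani Parizi, Telatar and Merhav [4] showed that it is exact for i.i.d. random codes. They also found the exact exponent of constant-composition random codes, and showed that neither exponent dominates the other.

Hashing is attractive because it can be placed on top of an ordinary channel code [3], [5]. Akcay [6] studies this construction at finite length through the hashing lemma of Hayashi and Tan [7], assuming a conjecture on Rényi entropies. These analyses average over a seed that all parties know for free.

The known ways of removing the seed have a cost. One can fix a good seed and discard bad messages, but no efficient way of certifying the result is known. One can transmit the seed and reuse it over $t$ blocks [8], [9]. This loses a fraction of order $1/t$ of the rate and divides the guaranteed exponent by about $t$. Polar codes reach the secrecy capacity [10], but their proved leakage bounds are subexponential. To our knowledge, no deterministic construction with efficient decoding has reached the exponent of [3], even for a pair of noisy binary symmetric channels.

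The aim of this paper is to give such a construction for all discrete memoryless channels (DMCs). Given the main channel $V$, a rational input distribution $P$, a rate $0<R<I(P;V)$ and $\eta>0$, we construct reliable polynomial-time codes for which

$$
I(M\wedge E^n)\le \frac2s\exp\Big(-ns\Big[I(P;V)-R-\eta-\sum_xP(x)D_{1+s}(U_x\|PU)\Big]\Big).
$$

For all large $n$, this holds simultaneously for every eavesdropper DMC $U$, every message distribution and every $0<s\le1$. We need neither degradedness nor the conjecture of [6]. The result is asymptotic, and its constants grow quickly as $\eta\to0$.

The sender first transmits a random codeword $r$. It then transmits the codeword of the message, with its coordinates rearranged by a permutation $\pi(r)$. The legitimate receiver decodes $r$ and undoes the permutation. A uniformly random secret permutation would reveal only the type of the second codeword. The difficulty is that $r$ is far too short to describe such a permutation, and that the eavesdropper partly learns $r$. We construct $\pi$ so that it mixes at almost the best possible speed under every product weighting of $r$.

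The construction of $\pi$ builds on the wide zig-zag and replacement walks of Ben-Aroya and Ta-Shma [11], [12], and on their operator form due to Jeronimo, Mittal, Roy and Wigderson [13]. Those results concern uniform weights. We handle arbitrary product weights using the strong convergence theorem of Bordenave and Collins [14]. Free probability has also been used recently for expander walks; see the account in [15]. Masking by expanders and small-bias sets appears in [16], sending the description of a permutation along with a permuted codeword in [17], and interpolation as a route to covering exponents in [18].

In Section III, we define the codes. In Section IV, we collect facts on types and concatenated codes. In Section V, we construct the interleaver, and in Section VI we turn norm bounds into divergence bounds. In Section VII, we prove the main theorem and compare exponents. We also prove there a matching converse for a noiseless binary main channel and a symmetric eavesdropper at high rates, and the finite-length result for linear codes.

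## II. Preliminaries

Alphabets are finite and logarithms are natural. Hilbert spaces are complex and finite-dimensional, and $[q]=\{1,\dots,q\}$. For a channel $U$, we write $U_x=U(\cdot|x)$. For an input distribution $P$, the output distribution is $PU$ and the mutual information is $I(P;U)$.

**Definition 1.** For $s>0$, let
$$
D_{1+s}(A\|Q):=\frac1s\log\sum_zA(z)^{1+s}Q(z)^{-s},
$$
which is infinite unless $\operatorname{supp}A\subset\operatorname{supp}Q$. We also put
$$
D_{1+s}(U\|Q|P):=\sum_{x:P(x)>0}P(x)D_{1+s}(U_x\|Q).
$$
As $s\to0$, we have $D_{1+s}(U\|PU|P)\to I(P;U)$.

**Definition 2** ([7])**.** For random variables $A$ and $E$, let
$$
H_{1+s}(A|E):=-\frac1s\log\sum_zP_E(z)\sum_aP_{A|E}(a|z)^{1+s}.
$$

**Definition 3.** A unitary representation of the symmetric group $S_N$ is *mean-free* if it has no nonzero invariant vector.

## III. Channel Model

The main channel is a DMC $V:\mathbf X\to\mathbf Y$, and the eavesdropper's channel is a DMC $U:\mathbf X\to\mathbf E$. No relation between them is assumed. A code of length $n$ consists of

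- a message set $\mathbf M$,
- an encoder from $\mathbf M$ to $\mathbf X^n$, which may privately draw uniformly distributed integers,
- a decoder $d:\mathbf Y^n\to\mathbf M$.

The parties share no randomness. The error probability is the maximum over messages. The leakage is
$$
\mathcal L(U):=\max_{P_M}I(M\wedge E^n),
$$
which is the mutual information form of semantic security [8]. The secrecy exponent of a sequence of codes is $\liminf_n-\frac1n\log\mathcal L(U)$.

A sequence of codes is *explicit* if its messages are bit strings and one pair of algorithms encodes and decodes for all $n$, in time polynomial in $n$. The algorithms may contain a finite table, such as the inner code of a concatenated code. The table may not depend on $n$.

## IV. Types and Concatenated Codes

We denote by $T_P^n$ the set of sequences of type $P$ in $\mathbf X^n$.

**Lemma 1.** *Choose a type uniformly at random, and then a uniformly random sequence of that type. The resulting distribution $\xi_n$ on $\mathbf X^n$ satisfies $\xi_n\ge(n+1)^{-|\mathbf X|}(P')^n$ for every distribution $P'$ on $\mathbf X$.*

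*Proof.* There are at most $(n+1)^{|\mathbf X|}$ types. The function $(P')^n$ is constant on each type class, so it is at most the reciprocal of the size of that class. ∎

The next lemma is the standard concatenated construction [19].

**Lemma 2.** *Let $P$ be rational and let $0<\kappa<\min\{I(P;V),1/2\}$. There are $\theta>0$, integers $b\ge(\log16)/\kappa$ and $q=2^k$ with $\log q\ge b(I(P;V)-\kappa)$, and a map $c:\mathbb F_2^k\to T_P^b$ with the following property.*

*For all large $t$, there is an $\mathbb F_2$-linear space $\mathbf C_t\subset(\mathbb F_2^k)^t$ with $|\mathbf C_t|\ge q^{(1-\kappa)t}$. If $r\in\mathbf C_t$ and $c(r):=(c(r_1),\dots,c(r_t))$ is sent over $V$, then $r$ can be decoded with error probability at most $e^{-\theta^2t/2}$. Construction, encoding and decoding take deterministic time polynomial in $t$.*

*Proof.* There is $\theta=\theta(\kappa)>0$ such that, for all large $t$, a binary linear code of length $t$ and rate at least $1-\kappa$ can be constructed and decoded from $\theta t$ errors in polynomial time. One concatenates a Reed–Solomon code with a Gilbert–Varshamov code of logarithmic length and pads with zeros [19], [20].

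The coding theorem for constant-composition codes [21] gives arbitrarily large $b$ and a code $c$ of the required size whose maximal error probability is at most $\theta/2$. Let $\mathbf C_t$ consist of the $k\times t$ arrays whose rows lie in the binary code. Decode first the $t$ inner blocks and then the rows. By Hoeffding's inequality, more than $\theta t$ inner blocks fail with probability at most $e^{-\theta^2t/2}$. ∎

## V. Expanding Interleavers

**Lemma 3** (Kassabov [22])**.** *For every $\delta>0$ there is an integer $K$ with the following property. For all large $N$, one can compute in time polynomial in $N$ permutations $\sigma_1,\dots,\sigma_K\in S_N$ such that*
$$
\Big\|\frac1K\sum_{i=1}^K\rho(\sigma_i)\Big\|\le\delta
$$
*for every mean-free representation $\rho$.*

Kassabov's theorem gives explicit generating sets of bounded size whose Cayley graphs have a uniform spectral gap; see also [13, Sec. 1.2]. Adding inverses and copies of the identity gives the lemma for some $\delta<1$. Taking all products of a fixed length gives it for every $\delta$.

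Below, we identify a permutation of $[\omega]$ with its matrix on $\mathbb C^\omega$. We write $J$ for the orthogonal projection onto the constant vectors.

**Lemma 4.** *For every $q$ and all large $\omega$, there are permutations $\tau_1,\dots,\tau_q$ of $[\omega]$ such that*
$$
\Big\|\sum_{a=1}^qw(a)\tau_a(\mathrm{Id}-J)\Big\|\le3\|w\|_2\qquad\text{for all }w\in\mathbb C^q. \tag{1}
$$

*Proof.* Choose the $\tau_a$ independently and uniformly. By [14], the norm of any fixed polynomial in the $\tau_a$ and their adjoints, restricted to the complement of the constants, converges in probability to its norm in the regular representation of the free group. For $\sum_aw(a)\tau_a$, this limit is at most $2\|w\|_2$ by Haagerup's inequality [23].

Hence, for large $\omega$, some choice makes the left side of (1) at most $5/2$ at every point of a fixed finite $1/6$-net of the unit sphere. By linearity in $w$, its supremum on the sphere is at most $(5/2)/(1-1/6)=3$. ∎

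**Theorem 1.** *For every $q\ge2$ there is a constant $\Gamma_q$ with the following property. For all $t\ge1$ and all large $N$, there is a map $\pi:[q]^t\to S_N$, computable in time polynomial in $t$ and $N$, such that*
$$
\Big\|\sum_{r\in[q]^t}w_1(r_1)\cdots w_t(r_t)\,\rho(\pi(r))\Big\|\le\Gamma_q\,4^t\prod_{l=1}^t\|w_l\|_2 \tag{2}
$$
*for every mean-free representation $\rho$ and all $w_1,\dots,w_t\in\mathbb C^q$.*

*Proof.* **Construction.** Choose an integer $h$ such that
$$
3^h+h\sqrt q\,3^{h-1}+1\le4^h.
$$
Put $\delta=h^{-2}(3\sqrt q)^{-h}$, and take $K$ and $\sigma_1,\dots,\sigma_K$ from Lemma 3. For a large $\omega$, take $\tau_1,\dots,\tau_q$ from Lemma 4. A starting point $u_0\in[\omega]$ and a sequence $r$ define a walk $u_l=\tau_{r_l}(u_{l-1})$.

We need labelings $\phi_1,\dots,\phi_h:[\omega]\to[K]$ with the following property.

> (∗) For every $r\in[q]^h$, if $u_0$ is uniform, then the law of $(\phi_1(u_1),\dots,\phi_h(u_h))$ is within $\ell_1$-distance $\delta$ of the uniform distribution on $[K]^h$.

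Choose all labels independently and uniformly, and fix $r$. Each map $u_0\mapsto u_l$ is a bijection, so the $\omega$ label sequences indexed by $u_0$ are independent and uniform on $[K]^h$. The law of large numbers and a union bound over $r$ show that (∗) holds for some labelings once $\omega$ is large.

Fix such $\omega$, $\tau$ and $\phi$. They depend only on $q$ and form a finite table. Extend the labelings periodically by $\phi_{l+h}=\phi_l$. Start the walk at $u_0=1$ and define
$$
\pi(r):=\sigma_{\phi_t(u_t)}\cdots\sigma_{\phi_1(u_1)}.
$$
This is a product of $t$ permutations, so it is computable in polynomial time.

**Reduction to a product of operators.** We may assume $\|w_l\|_2=1$ for all $l$. Let $\rho$ act on $\mathcal H$. On $\mathbb C^\omega\otimes\mathcal H$, define
$$
G_l=\sum_{u}|u\rangle\langle u|\otimes\rho(\sigma_{\phi_l(u)}),\qquad B_l=\sum_aw_l(a)\tau_a\otimes\mathrm{Id},
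$$
and write $J$ also for $J\otimes\mathrm{Id}$. For $v\in\mathcal H$,
$$
G_tB_t\cdots G_1B_1(|1\rangle\otimes v)=\sum_r\prod_lw_l(r_l)\;|u_t\rangle\otimes\rho(\pi(r))v.
$$
Applying $\sum_u\langle u|\otimes\mathrm{Id}$, which has norm $\sqrt\omega$, we see that the left side of (2) is at most
$$
\sqrt\omega\,\|G_tB_t\cdots G_1B_1\|. \tag{3}
$$
Each $G_l$ is unitary, and $\|B_l\|\le\|w_l\|_1\le\sqrt q$. The operator $B_lJ$ is a multiple of $J$ by a scalar of modulus at most $\sqrt q$. By (1), $\|B_l(\mathrm{Id}-J)\|\le3$.

**One period.** Expand $G_hB_h\cdots G_1B_1$ using $B_l=B_lJ+B_l(\mathrm{Id}-J)$. The term with no factor $B_lJ$ has norm at most $3^h$. The terms with exactly one such factor have total norm at most $h\sqrt q\,3^{h-1}$.

Group the remaining terms by the smallest index $i$ and the largest index $j>i$ at which $B_lJ$ is chosen. The sum of each group contains the factor
$$
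J\,G_{j-1}B_{j-1}\cdots G_{i+1}B_{i+1}G_i\,J
=\sum_{r_{i+1},\dots,r_{j-1}}\ \prod_{l=i+1}^{j-1}w_l(r_l)\;J\otimes\mathbb E\,\rho\big(\sigma_{\phi_{j-1}(u_{j-1})}\cdots\sigma_{\phi_i(u_i)}\big),
$$
where the expectation is over a uniform $u_i$. If the labels were independent and uniform, this expectation would have norm at most $\delta^{j-i}\le\delta$. By (∗), it therefore has norm at most $2\delta$.

Apart from this expectation, each of the $h$ positions contributes a factor of at most $\max\{3,\sqrt q\}$. Each group thus has norm at most $2\delta(3\sqrt q)^h=2/h^2$. There are at most $h^2/2$ groups, so
$$
\|G_hB_h\cdots G_1B_1\|\le3^h+h\sqrt q\,3^{h-1}+1\le4^h.
$$

The same bound holds for every complete period in (3). A final incomplete period has norm at most $q^{h/2}$. This proves (2) with $\Gamma_q=\sqrt\omega\,q^{h/2}$. ∎

## VI. Divergence Bounds

**Lemma 5.** *Let $W:\mathbf A\to\mathbf Z$ be a channel, $Q$ a distribution on $\mathbf Z$ and $0<s\le1$. Suppose that $D_{1+s}(W_a\|Q)$ has the same finite value $\Delta$ for all $a$. On $\operatorname{supp}Q$, define the functions*
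$$
g_\zeta(a):=\big(e^{-s\Delta}(W_a/Q)^{1+s}\big)^\zeta,\qquad \tfrac12\le\operatorname{Re}\zeta\le1,
$$
*with $0^\zeta=0$. Let $\mu$ and $\bar\mu$ be distributions on $\mathbf A$ such that*
$$
\Big\|\sum_a(\mu(a)-\bar\mu(a))g_\zeta(a)\Big\|_{L^2(Q)}\le\lambda\qquad\text{whenever }\operatorname{Re}\zeta=\tfrac12. \tag{4}
$$
*Then*
$$
\sum_{z\in\operatorname{supp}Q}\frac{|\mu W(z)-\bar\mu W(z)|^{1+s}}{Q(z)^s}\le2(\lambda^2e^\Delta)^s.
$$

*Proof.* All norms are taken with respect to $Q$. Put $p=1+s$, $p'=p/s$ and $F_\zeta=\sum_a(\mu(a)-\bar\mu(a))g_\zeta(a)$. If $\operatorname{Re}\zeta=1$, then $\|g_\zeta(a)\|_1=1$, so $\|F_\zeta\|_1\le2$.

Choose a real function $f$ with $\|f\|_{p'}=1$ and $\mathbb E_Q[F_{1/p}f]=\|F_{1/p}\|_p$. Let $f_\zeta=\operatorname{sgn}(f)|f|^{p'(1-\zeta)}$, taken to be zero where $f=0$. Then $f_{1/p}=f$. We have $\|f_\zeta\|_\infty\le1$ on the line $\operatorname{Re}\zeta=1$, and $\|f_\zeta\|_2=1$ on the line $\operatorname{Re}\zeta=\frac12$.

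The function $\zeta\mapsto\mathbb E_Q[F_\zeta f_\zeta]$ is bounded and analytic on the strip. Its modulus is at most $2$ on the first line and at most $\lambda$ on the second. The three-lines theorem gives
$$
\|F_{1/p}\|_p\le2^{1-2s/p}\lambda^{2s/p}.
$$
Since $F_{1/p}=e^{-s\Delta/p}(\mu W-\bar\mu W)/Q$, raising this to the power $p$ proves the lemma. ∎

**Lemma 6.** *If $A$ and $B$ are distributions with $\operatorname{supp}A\subset\operatorname{supp}B$, and $0<s\le1$, then*
$$
D(A\|B)\le\frac1s\sum_{z\in\operatorname{supp}B}\frac{|A(z)-B(z)|^{1+s}}{B(z)^s}.
$$

*Proof.* Put $y=A/B-1$, so that $D(A\|B)=\mathbb E_B[(1+y)\log(1+y)-y]$. For $|y|\le1$, the integrand is at most $y^2\le|y|^{1+s}$. For $y>1$, it is at most $y\log(1+y)\le\frac ys\log(1+y^s)\le y^{1+s}/s$. ∎

## VII. Achievability Bounds on the Wiretap Channel

**Theorem 2.** *Let $V$ be a DMC, $P$ a rational distribution on $\mathbf X$, $0<R<I(P;V)$ and $\eta>0$. There are $\epsilon>0$, $n_0$ and an explicit sequence of codes such that, for all $n\ge n_0$, we have $|\mathbf M|\ge e^{nR}$, the error probability is at most $e^{-\epsilon n}$, and*
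$$
\mathcal L(U)\le\frac2s\exp\Big(-ns\big[I(P;V)-R-\eta-D_{1+s}(U\|P'U|P)\big]\Big) \tag{5}
$$
*for every DMC $U$ with input alphabet $\mathbf X$, every distribution $P'$ on $\mathbf X$ and every $0<s\le1$. The codes and $n_0$ do not depend on $U$, $P'$ or $s$.*

*Proof.* **The code.** Write $I=I(P;V)$. We may assume $\eta<I-R$. Choose $\kappa$ as in Lemma 2, small enough that
$$
(1-2\kappa)\Big(I-\kappa-\frac R{1-\kappa}\Big)-2\kappa>I-R-\eta. \tag{6}
$$
Take $\theta,b,q,c$ and the spaces $\mathbf C_t$ from that lemma, and put
$$
t'=\Big\lceil\frac{nR}{(1-\kappa)\log q}\Big\rceil,\qquad t=\Big\lfloor\frac nb\Big\rfloor-t',\qquad N=bt',\qquad n'=bt+N.
$$
Then
$$
t\log q\ge n\Big(I-\kappa-\frac R{1-\kappa}\Big)-2\log q, \tag{7}
$$
so both $t$ and $t'$ grow linearly in $n$. The last $n-n'$ channel uses carry a fixed letter. Their outputs are independent of everything else, and we ignore them.

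Let $\mathbf M=\mathbf C_{t'}$, so that $|\mathbf M|\ge e^{nR}$. Identify $\mathbb F_2^k$ with $[q]$ and take $\pi:[q]^t\to S_N$ from Theorem 1. Put $\gamma=2^{-\lceil\kappa n\rceil}$. To send $m$, the encoder does the following.

- With probability $1-\gamma$, it draws $r$ uniformly from $\mathbf C_t$ and sends $(c(r),\ \pi(r)c(m))$, where $\pi(r)$ permutes the $N$ coordinates of $c(m)$.
- With probability $\gamma$, it sends a dummy word drawn from the distribution $\xi_{n'}$ of Lemma 1.

The receiver decodes $r$ from the first part, applies $\pi(r)^{-1}$ to the second part, and decodes $m$. All steps take polynomial time. A DMC commutes with coordinate permutations, so the error probability is at most $\gamma+e^{-\theta^2t/2}+e^{-\theta^2t'/2}$. This is exponentially small.

**A Hilbert space estimate.** Let $\mu_m$ be the law of $(c(r),\pi(r)c(m))$. Let $\bar\mu$ be the law of $(c(r),\bar X^N)$, where $\bar X^N$ is uniform on $T_P^N$ and independent of $r$. Both laws are supported on $T_P^{n'}$, and $\bar\mu$ does not depend on $m$.

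Let $g(x)$, $x\in\operatorname{supp}P$, be unit vectors in a Hilbert space $\mathcal K$. For a word, let $g$ denote the tensor product of the vectors of its letters. We claim that
$$
\Big\|\sum_{x^{n'}}\big(\mu_m(x^{n'})-\bar\mu(x^{n'})\big)g(x^{n'})\Big\|\le\lambda:=\Gamma_q\,4^t\,q^{-(1/2-\kappa)t}. \tag{8}
$$

Let $\rho$ be the representation of $S_N$ that permutes the factors of $\mathcal K^{\otimes N}$. The projection of $g(c(m))$ onto the invariant vectors is $\mathbb E\,g(\bar X^N)$. Hence
$$
v:=g(c(m))-\mathbb E\,g(\bar X^N)
$$
has norm at most one and lies in a subspace on which $\rho$ is mean-free. The vector in (8) equals
$$
\frac1{|\mathbf C_t|}\sum_{r\in\mathbf C_t}g(c(r))\otimes\rho(\pi(r))v=q^{-t}\sum_{\beta\in\mathbf C_t^\perp}\Sigma_\beta,
$$
where $\mathbf C_t^\perp$ is the dual space over $\mathbb F_2$ and
$$
\Sigma_\beta=\sum_{r\in(\mathbb F_2^k)^t}\ \bigotimes_{l=1}^t\big[(-1)^{\beta_l\cdot r_l}g(c(r_l))\big]\otimes\rho(\pi(r))v.
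$$

Fix $\beta$ and an orthonormal basis $(f_y)$ of $\mathcal K^{\otimes b}$. Let $w_{l,y}(a)$ be the coefficient of $f_y$ in $(-1)^{\beta_l\cdot a}g(c(a))$. Then $\sum_y\|w_{l,y}\|_2^2=q$. Applying Theorem 1 to each component gives
$$
\|\Sigma_\beta\|^2=\sum_{y_1,\dots,y_t}\Big\|\sum_r\prod_lw_{l,y_l}(r_l)\,\rho(\pi(r))v\Big\|^2\le\Gamma_q^2\,16^t\,q^t.
$$
Since $|\mathbf C_t^\perp|\le q^{\kappa t}$, the triangle inequality proves (8).

**The leakage.** Fix $U$, $P'$ and $s$, and put $Q=P'U$. We may assume that $D_{1+s}(U\|Q|P)$ is finite. Apply Lemma 5 to the channel $U^{n'}$ on $\mathbf A=T_P^{n'}$, with reference distribution $Q^{n'}$. All inputs have type $P$, so $\Delta=n'D_{1+s}(U\|Q|P)$.

On the line $\operatorname{Re}\zeta=\frac12$, the function $g_\zeta(x^{n'})$ is the tensor product of the unit vectors
$$
\big(e^{-sD_{1+s}(U_{x_i}\|Q)}(U_{x_i}/Q)^{1+s}\big)^\zeta\in L^2(Q).
$$
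Thus (8) gives hypothesis (4) for $\mu_m$ and $\bar\mu$.

Given $m$, the eavesdropper's observation has law $A_m$, which we compare with a fixed law $B$:
$$
A_m=\big((1-\gamma)\mu_m+\gamma\xi_{n'}\big)U^{n'},\qquad B=\big((1-\gamma)\bar\mu+\gamma\xi_{n'}\big)U^{n'}.
$$
By Lemma 1, $B\ge\gamma(n+1)^{-|\mathbf X|}Q^{n'}$. The difference $A_m-B=(1-\gamma)(\mu_m-\bar\mu)U^{n'}$ vanishes outside $\operatorname{supp}Q^{n'}$. Lemmas 5 and 6 therefore give
$$
\mathcal L(U)\le\max_mD(A_m\|B)\le\frac2s\Big(\gamma^{-1}(n+1)^{|\mathbf X|}\lambda^2\,e^{nD_{1+s}(U\|Q|P)}\Big)^s. \tag{9}
$$

Finally, $\log(1/\gamma)\le\kappa n+1$ and $t\log16\le\kappa n$. By (6), (7) and (8),
$$
\gamma^{-1}(n+1)^{|\mathbf X|}\lambda^2\le e^{-n(I-R-\eta)}
$$
for all large $n$. This inequality does not involve $U$, $P'$ or $s$. Substituting it into (9) proves (5). ∎

We now compare (5) with random coding. Let $Q=PU$, and let $R_0=I(P;V)-R$ be the rate that the main channel leaves for randomization. When $0<I(P;U)<R_0$, the exact secrecy exponents of the two ensembles at this randomization rate are [4, Theorem 4 and Corollary 5]
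$$
E_{\rm iid}=\max_{0\le s\le1}\Big\{sR_0-\log\sum_{x,z}P(x)U(z|x)^{1+s}Q(z)^{-s}\Big\},
$$
$$
E_{\rm cc}=\min_{U'}\Big\{D(U'\|U|P)+|R_0-G(U')|^+\Big\},
$$
where
$$
G(U')=\sum_{x,z}P(x)U'(z|x)\log U(z|x)+H(PU')+\min_{U'':\,PU''=PU'}D(U''\|U|P).
$$
The first is the universal hashing exponent of [3].

**Corollary 1.** *For every DMC $U$, the codes of Theorem 2 have secrecy exponent at least $\max\{E_{\rm iid},E_{\rm cc}\}-\eta$.*

*Proof.* Taking $P'=P$ in (5) gives an exponent of at least $E_*-\eta$, where
$$
E_*=\max_{0\le s\le1}\Big\{sR_0-\sum_xP(x)\log\sum_zU(z|x)^{1+s}Q(z)^{-s}\Big\}.
$$
Jensen's inequality gives $E_*\ge E_{\rm iid}$.

By data processing, the minimum in the definition of $G(U')$ is at least $D(PU'\|Q)$. Hence
$$
G(U')\ge F(U'):=\sum_{x,z}P(x)U'(z|x)\log\frac{U(z|x)}{Q(z)}.
$$
Restricting to channels $U'$ of finite divergence, we obtain
$$
E_{\rm cc}\le\min_{U'}\max_{0\le s\le1}\big\{D(U'\|U|P)+s(R_0-F(U'))\big\}.
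$$
The expression in braces is convex in $U'$ and linear in $s$, so the minimum and maximum can be exchanged. The Gibbs variational formula then shows that the right side equals $E_*$. ∎

**Remark 1.** The dummy word is what allows one code to match both ensembles. It makes a product distribution available as the reference in (9), although the codewords have constant composition. The same device could be added to a random code.

**Remark 2.** The encoder can simulate any prefix channel with rational entries, so Theorem 2 and Corollary 1 also apply with an auxiliary input. By [2] and continuity, we obtain explicit codes with exponentially small leakage at every positive rate below the secrecy capacity of any discrete memoryless wiretap channel.

We call a binary-input channel $U$ *symmetric* if $U(z|1)=U(\iota z|0)$ for an involution $\iota$ of $\mathbf E$. The next result shows that the exponent in Theorem 2 cannot be improved in general. A similar converse is known for privacy amplification [24].

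**Proposition 1.** *Let $V$ be the noiseless binary channel, let $U$ be symmetric, and put $Q=(U_0+U_1)/2$. Suppose that the function*
$$
s\mapsto s\,[\log2-R-D_{1+s}(U_0\|Q)],\qquad s>0,
$$
*attains a positive maximum at some $s\le1$. Then no sequence of codes with rate at least $R$ and error probability at most $1/2$ has a secrecy exponent above this maximum. Theorem 2 with uniform $P$ comes within $\eta$ of it.*

*Proof.* Let $M$ be uniform. Call a pair $(x^n,z^n)$ heavy if
$$
U^n(z^n|x^n)\ge8\cdot2^n\,Q^n(z^n)/|\mathbf M|.
$$
By symmetry, the probability $\alpha$ that the input and output form a heavy pair does not depend on the input. Let $\mathbf S$ be the set of all $(d(x^n),z^n)$ with $(x^n,z^n)$ heavy. Then $P_{ME^n}(\mathbf S)\ge\alpha/2$.

The number of $x^n$ that form a heavy pair with $z^n$ is unchanged when $\iota$ is applied to any coordinate of $z^n$. Its mean under $P_{E^n}$ therefore equals its mean under $Q^n$, which is at most $\alpha|\mathbf M|/8$. Thus $(P_M\times P_{E^n})(\mathbf S)\le\alpha/8$.

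The variational formula for divergence, applied to the indicator of $\mathbf S$, gives
$$
I(M\wedge E^n)\ge\alpha/2-\log\big(1+(e-1)\alpha/8\big)\ge\alpha/4.
$$
By Cramér's theorem, $\limsup_n-\frac1n\log\alpha$ is at most the stated maximum. ∎

For a linear code and a symmetric eavesdropper, translations can take the place of permutations. This gives a bound with small constants for the modular scheme of [5], [6].

Let $1\le\ell<k$ and $j=\lceil k/\ell\rceil$. Identify $\mathbb F_2^\ell$ with the field $\mathbb F_{2^\ell}$, and let $\psi(r)$ consist of the first $k-\ell$ bits of $(r^3,r^5,\dots,r^{2j-1})$. Define the hash function
$$
f:\mathbb F_2^k\to\mathbf M=\mathbb F_2^{k-\ell},\qquad f(r,y)=y+\psi(r).
$$
A uniformly random preimage of $m$ is $(r,m+\psi(r))$ with $r$ uniform.

**Theorem 3.** *Let $e_0:\mathbb F_2^k\to\mathbb F_2^n$ be any linear encoder, and let $U$ be symmetric. Encode $m$ by applying $e_0$ to a uniformly random preimage of $m$ under $f$. Then, for every $0<s\le1$,*
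$$
\mathcal L(U)\le\frac2s\,\big(4j^2|\mathbf M|\big)^s\,e^{-sH_{1+s}(A|E^n)},
$$
*where the entropy is computed for a uniform input $A$ of $e_0$.*

*Proof.* Let $\mu$ be uniform on $f^{-1}\{m\}$ and let $\bar\mu$ be uniform on $\mathbb F_2^k$. Every nonzero linear form in $(r,\psi(r))$ is the trace of a polynomial in $r$ of odd degree at most $2j-1$. By Weil's bound [25, Theorem 5.38], the corresponding character sum has modulus at most $(2j-2)2^{\ell/2}$. Hence all Fourier coefficients of $\mu-\bar\mu$ have modulus at most $\lambda=2j\,2^{-\ell/2}$.

Put $W_a=U^n(\cdot|e_0(a))$ and $Q=\bar\mu W$. Let $a\in\mathbb F_2^k$ act on $\mathbf E^n$ by applying $\iota$ at the nonzero coordinates of $e_0(a)$. Since $e_0$ is linear, this is a group action that preserves $Q$ and carries $W_0$ to $W_a$. It follows that
$$
D_{1+s}(W_a\|Q)=k\log2-H_{1+s}(A|E^n)\qquad\text{for every }a.
$$

The action defines a unitary representation $\rho$ of $\mathbb F_2^k$ on $L^2(Q)$, and $g_\zeta(a)=\rho(a)g_\zeta(0)$. The operator $\sum_a(\mu(a)-\bar\mu(a))\rho(a)$ is self-adjoint, and its eigenvalues are Fourier coefficients of $\mu-\bar\mu$. Thus (4) holds.

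Lemmas 5 and 6 now bound $D(\mu W\|Q)$ by the stated expression for every $m$. The theorem follows because $Q$ does not depend on $m$. ∎

**Remark 3.** For a seeded universal hash function and a uniform message, [7, Lemma 1] bounds the leakage by $\frac1s|\mathbf M|^se^{-sH_{1+s}(A|E^n)}$. Theorem 3 loses a factor of two and $2\log_2(2j)$ message bits against this bound. It needs no seed and covers every message distribution.

## VIII. Conclusion

We constructed explicit, seedless, polynomial-time codes that come arbitrarily close to both random-coding secrecy exponents on every discrete memoryless wiretap channel. The codes do not depend on the eavesdropper's channel. For binary linear codes and symmetric eavesdroppers, one fixed hash function satisfies the universal hashing bound at every length, up to an explicit factor. The general construction has large constants and a small error exponent at the legitimate receiver. Improving these while keeping the secrecy exponent remains open.
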